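# Binary Tables Suffice: A Short Proof of the Res-embedding Generalization Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The res-embedding method for click-through rate (CTR) prediction rests on a theorem of Zhou et al., which bounds the generalization error of a multi-layer perceptron (MLP) through the envelope radius of the interest domains. Its proof goes through algorithmic robustness, a decomposition into conditional expected losses, and a multinomial concentration inequality. In this paper we remove all three. With binary labels the loss is affine in the prediction, so after the input is rounded to a grid, the worst predictor is a table of zeros and ones. A single union bound over these tables finishes the proof. We obtain two results. (i) The bound holds for all networks and all scales at once, with its right-hand side halved. (ii) The covering count in the bound must be read as at least one, as the original proof tacitly does, since otherwise the statement is false.

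## 1 Introduction

A deep CTR model maps a user's clicked items and a target item to embedding vectors, and feeds them to an MLP that predicts a click. Such models overfit easily, so one would like to know how the geometry of the embeddings affects generalization.

Zhou et al. [1] answer this question under their interest delay model. Their main theorem bounds the generalization error in terms of the largest radius $R_{max}$ of an interest domain. Its proof follows Xu and Mannor [2], whose argument is the simplest earlier route that we know. The sample space is partitioned by hidden state, input and label, and the vector of cell frequencies is shown to concentrate. This is then translated into a statement about losses by conditioning on each cell.

The detour through cell frequencies is unnecessary. For a label $y\in\{0,1\}$ and a prediction $a\in[0,1]$,

$$|a-y|=y+(1-2y)\,a. \tag{1}$$

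The generalization gap is therefore an affine function of the predictor. **Among predictors that are constant on the cells of a grid, the largest gap belongs to one that takes only the values 0 and 1.** These can simply be counted.

This paper makes three contributions.

- We prove the theorem of [1] in three short steps. The only concentration inequality used is the tail bound for a binomial variable, and we include its proof.
- The same steps halve the bound and settle two points that the original proof passes over. The number of cells must be an integer, and the best scale depends on the trained weights, hence on the sample.
- We show by an example that the covering count cannot be allowed to tend to zero.

Section 2 reviews earlier work. Section 3 gives the setting and the statements, Section 4 compares the two proofs, and Section 5 concludes. Complete proofs are in the supplementary material at the end.

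## 2 Related Work

**Deep CTR models.** The data model, the network class and the bound studied here are all due to Zhou et al. [1]. Li and Lyu [3] later analyzed embedding layers through Rademacher complexity, obtaining a different bound in terms of embedding norms.

**Robustness.** Xu and Mannor [2, Theorem 1] bound the generalization error of any algorithm whose loss varies little on the cells of a fixed partition. They use the Bretagnolle–Huber–Carol inequality [4, Proposition A.6.6]. A second union bound [2, Corollary 1] lets the partition size depend on the sample. Kawaguchi et al. [5] and Than et al. [6] refine this framework, and Hou et al. [7] treat Lipschitz predictors by optimal transport. These later works seek sharper bounds and use more machinery.

**Counting arguments.** Our ingredients are classical. Discretizing the domain to control Lipschitz functions goes back at least to Dudley [8], and the layer-by-layer Lipschitz estimate is standard and appears in [1, 2]. A union bound over hypotheses with short descriptions is the Occam argument [9]. Its weighted form with Hoeffding's inequality [10] is presented in [11]. It is also well known that passing to a convex hull costs nothing in such bounds [12].

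A union bound over binary patterns likewise underlies the Bretagnolle–Huber–Carol inequality, and Xu and Mannor use one on unions of cells for Markovian samples. Our contribution is to apply the count to the predictors themselves, by means of (1), so that the intermediate steps disappear.

## 3 Theoretical Analysis

We first recall the setting of [1], then state the bound and discuss how it is to be read.

### 3.1 Notation

| Expression | Meaning |
|---|---|
| $d$ | Embedding dimension |
| $p,\ T$ | Number of periods, and of clicks per period |
| $k=d(Tp+1)$ | Input dimension of the MLP |
| $N$ | Number of training samples |
| $N_z,\ N_S$ | Number of interest domains, and of interest sequences |
| $R_{max}$ | Largest envelope radius of an interest domain |
| $\Delta(g)$ | Expected loss minus empirical loss of $g$ |

*Table 1: Main symbols.*

**Data and model.** A sample is a pair $(\mathbf x,y)$. The input $\mathbf x\in\mathbb R^k$ concatenates the embeddings of $Tp$ clicked items and of a target item $x_t$. The label is $y\in\{0,1\}$.

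**Definition 1.** A $D$-layer ReLU MLP is a function

$$f(\mathbf x)=\mathrm{sigmoid}(W_Dh^{D-1}+b_D),$$

where $h^0=\mathbf x$ and $h^j=\mathrm{ReLU}(W_jh^{j-1}+b_j)$ for $1\le j<D$. We write $\|W\|_2=\frac1D\sum_{j=1}^D\|W_j\|_2$ for the mean spectral norm.

**Generalization error.** For training samples $(\mathbf x_i,y_i)$, $1\le i\le N$, and a measurable $g:\mathbb R^k\to[0,1]$, put

$$\Delta(g)=E_{(\mathbf x,y)}|g(\mathbf x)-y|-\frac1N\sum_{i=1}^N|g(\mathbf x_i)-y_i|.$$

The generalization error of $g$ is $|\Delta(g)|$.

**Envelope radius.** A set has envelope radius at most $R$ if some closed Euclidean ball of radius $R$ contains it.

### 3.2 The Interest Delay Model

**Assumption 1.** There are $N_z$ item distributions $P(x\mid z)$ on $\mathbb R^d$, each carried by a set of envelope radius at most $R_{max}$. A sample has a hidden interest sequence $(z_1,\dots,z_p)$, drawn from a fixed set of $N_S$ sequences, and a hidden target interest $z_t\in\{1,\dots,N_z\}$. The $T$ items of period $j$ are drawn from $P(x\mid z_j)$, and the target item from $P(x\mid z_t)$. The label may depend on these in any way. The training samples are independent copies of $(\mathbf x,y)$.

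As in [1], the item distributions are fixed before the training samples are drawn.

### 3.3 The Generalization Error Bound

**Theorem 1.** *Let $0<\delta<1$ and $u(r)=\max\{1,\,2R_{max}\sqrt d/r\}$. Under Assumption 1, with probability at least $1-\delta$, every MLP $f$ of Definition 1 satisfies*

$$|\Delta(f)|\le\frac12\inf_{r>0}\left\{\sqrt{Tp+1}\,\|W\|_2^D\,r+\sqrt{\frac{4N_zN_S\,u(r)^{d(Tp+1)}\ln2+2\ln(1/\delta)}{N}}\right\}. \tag{2}$$

Since (2) holds for all $f$ simultaneously, it holds for the output of any training procedure.

For $r\le 2R_{max}\sqrt d$, the expression in braces is exactly that of [1, Theorem 1], where the maximal loss $l_M$ multiplying the second term is set to 1. One might instead take $l_M$ to be the supremum of the trained network's loss over inputs and both labels. Then $l_M\ge\frac12$, so (2) implies that version too.

### 3.4 Discussion

No range for $r$ is stated in [1]. The proof there divides a domain into $(2R_{max}\sqrt d/r)^d$ pieces, which makes sense only if this number is at least one. The maximum in $u(r)$ makes that convention explicit. It cannot be dropped.

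**Proposition 1.** *Let $0<\delta<1$ and $N>128\ln(1/\delta)$. In (2), replace $u(r)$ by $2R_{max}\sqrt d/r$ for all $r>0$, and delete the factor $\frac12$. There is an instance of Assumption 1 with $R_{max}>0$, and a two-layer MLP chosen from the sample, for which the resulting inequality fails almost surely.*

The reason is that a network can memorize which domains it has seen, however small they are. The qualitative conclusion of [1] stands: for fixed weight norms, the bound can only improve as $R_{max}$ shrinks.

## 4 Method of Proof

We lay a grid over the inputs, count the binary tables on it, and round the network to a table. Table 2 shows what this replaces.

| Task | Robustness proof [1, 2] | This paper |
|---|---|---|
| Discretization | Hidden states, inputs and labels | Inputs only |
| Concentration | $\ell_1$ deviation of a multinomial vector | Tail of one binomial variable |
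| Passage to the loss | Conditional expectation on each cell, a hybrid sum, and two error estimates | Identity (1) and a pointwise rounding error |
| Choosing $r$ after training | Not justified in [1]; a second union bound with an extra logarithmic term in [2] | Covered by the only union bound |

*Table 2: The two proofs compared.*

The last row comes for free. A grid with $K$ points carries $2^K$ binary tables, whereas splitting the cells by label produces $4^K$ patterns. The spare factor $2^{-K}$ is summable over all grids, so one event serves every scale.

## 5 Conclusion

The res-embedding bound is an Occam bound for binary tables plus a rounding error. Proving it in this form shortens the argument, halves the bound and justifies the infimum over scales. The shortcut uses the absolute loss and binary labels of [1], whereas the robustness framework also covers other losses.

# Supplementary Material

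## A Preparation

We need one textbook inequality. Its usual proof is included for completeness.

**Lemma 1** (Hoeffding [10]). *If $Z_1,\dots,Z_N$ are independent $\{0,1\}$-valued variables with mean $\mu$, and $\varepsilon>0$, then*

$$\Pr\Big(\mu-\frac1N\sum_iZ_i>\varepsilon\Big)\le e^{-2N\varepsilon^2}.$$

*Proof.* Let $\psi(\lambda)=\ln Ee^{\lambda(\mu-Z_1)}$. Then $\psi(0)=\psi'(0)=0$. Also $\psi''\le\frac14$, because $\psi''$ is the variance of a $\{0,1\}$-valued variable under a tilted law. Hence $\psi(\lambda)\le\lambda^2/8$. For $\lambda>0$, Markov's inequality bounds the probability by $e^{N(\lambda^2/8-\lambda\varepsilon)}$. Take $\lambda=4\varepsilon$. ∎

## B Proof of Theorem 1

**Step 1: the grid.** Given the hidden interests, each coordinate of $\mathbf x$ lies in an interval of length $2R_{max}$. So $\mathbf x$ and all $\mathbf x_i$ lie almost surely in a fixed union $X$ of $N_zN_S$ cubes of side $2R_{max}$ in $\mathbb R^k$.

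For each integer $m\ge1$, cut every cube into $m^k$ equal subcubes. There are at most $K_m=N_zN_Sm^k$ centers. Let $q_m(\mathbf x)$ be the center nearest to $\mathbf x$, with ties broken in a fixed order. Then

$$\|\mathbf x-q_m(\mathbf x)\|_2\le R_{max}\sqrt k/m\qquad(\mathbf x\in X). \tag{3}$$

A *table of level $m$* is a function $v\circ q_m$, where $v$ gives each center a value in $[0,1]$. It is *binary* if all these values are 0 or 1.

**Step 2: counting.** Put

$$\varepsilon_m=\frac12\sqrt{\frac{4K_m\ln2+2\ln(1/\delta)}{N}},\qquad\text{so that}\qquad e^{-2N\varepsilon_m^2}=\delta\,4^{-K_m}.$$

There are at most $2^{K_m}$ binary tables of level $m$, and each has a $\{0,1\}$-valued loss. By Lemma 1, the probability that $\Delta(g)>\varepsilon_m$ for some $m$ and some binary table $g$ of level $m$ is at most

$$\sum_{m\ge1}2^{K_m}\,\delta\,4^{-K_m}\le\delta\sum_{m\ge1}2^{-m}=\delta.$$

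Suppose from now on that this does not happen. By (1), $\Delta(v\circ q_m)$ is affine in $v$, so it is largest at a binary $v$. Thus $\Delta(g)\le\varepsilon_m$ for every table $g$ of level $m$. The function $1-g$ is also such a table, and $\Delta(1-g)=-\Delta(g)$ because the two losses sum to 1. Hence

$$|\Delta(g)|\le\varepsilon_m\qquad\text{for all $m$ and all tables $g$ of level $m$.} \tag{4}$$

**Step 3: rounding.** Take any $f$ and any $r>0$, and let $m=\lfloor u(r)\rfloor$. Since $u(r)\ge1$, we have $m\ge u(r)/2\ge R_{max}\sqrt d/r$. The distance in (3) is therefore at most $\sqrt{Tp+1}\,r$.

ReLU is 1-Lipschitz and the sigmoid is $\frac14$-Lipschitz. So $f$ has Lipschitz constant at most $\frac14\prod_j\|W_j\|_2\le\frac14\|W\|_2^D$, by the AM–GM inequality. Replacing $f$ by the table $f\circ q_m$ thus changes each of the expected and empirical losses by at most $\frac14\sqrt{Tp+1}\,\|W\|_2^D\,r$. By (4),

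$$|\Delta(f)|\le\tfrac12\sqrt{Tp+1}\,\|W\|_2^D\,r+\varepsilon_m.$$

Finally, $K_m\le N_zN_S\,u(r)^k$. The event of Step 2 depends on neither $f$ nor $r$, so we may take the infimum over $r$. This gives (2). ∎

## C Proof of Proposition 1

This section is not used in the proof of Theorem 1.

Take $d=T=p=1$, $N_S=1$ and $N_z=2N$. Let $P(x\mid z=j)$ be uniform on $[j-R,j+R]$, where $0<R\le\frac14$, so that $R_{max}=R$. Let $z_t$ be uniform, and let $y=1$ always. The function

$$\beta(a)=\mathrm{ReLU}(4a+2)-\mathrm{ReLU}(4a+1)-\mathrm{ReLU}(4a-1)+\mathrm{ReLU}(4a-2)$$

equals 1 for $|a|\le\frac14$ and 0 for $|a|\ge\frac12$. Let $J$ be the set of domains that contain a training target, and put

$$f_J(\mathbf x)=\mathrm{sigmoid}\Big(\ln 3\cdot\sum_{j\in J}\beta(x_t-j)\Big).$$

This is a two-layer MLP with $8N$ hidden units, whose output weights vanish for $j\notin J$. Its loss is $\frac14$ if $z_t\in J$ and $\frac12$ otherwise. Since $|J|\le N=N_z/2$, we have $\Delta(f_J)\ge\frac18$ almost surely.

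There are finitely many sets $J$, and the weights of $f_J$ do not involve $R$. Hence $\|W\|_2^2\le C$ for some $C$ depending only on $N$. At $r=\sqrt R$, the modified bound is at most

$$C\sqrt{2R}+\sqrt{32R\ln2+\frac{2\ln(1/\delta)}N}.$$

As $R\to0$, this tends to $\sqrt{2\ln(1/\delta)/N}<\frac18$. So for all sufficiently small $R>0$, the modified inequality fails almost surely. ∎
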